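# Splitting or Pairing: Bounds Below Two for Survivable Network Design with Pairwise Requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

For survivable network design with edge duplication and arbitrary pairwise requirements, Jain's factor of 2 has been the best known guarantee. We improve it in two settings.

First, suppose that the requirements are at most $K$ and have a common divisor greater than one. We find, in polynomial time, a network that costs at most $2-\Omega(K^{-3}\Lambda^{-6})$ times the value of the cutset relaxation. The parameter $\Lambda$ measures the total weight of the terminal nets at all distance scales. For unitary problems with $n$ terminals and fixed $K$, this ratio is $2-1/O(\log^6 n)$ for all costs. It is a constant below 2 when the costs are a fixed power $\sigma<1$ of any metric.

Second, we allow all requirements, including odd and unit ones, but restrict the fractional solution. A solution of the secondary-completion formulation whose core part is half-integral can be rounded at $16/9$ times its core cost plus twice its branch cost.

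We do not obtain an absolute constant below 2 for all instances.

## 1. Introduction

A survivable network must keep important sites connected when links fail. In the *survivable network design* (SND) problem we are given a graph $G=(N,E)$, nonnegative edge costs $c$, and an integer requirement $r_{ij}$ for each pair of nodes. We seek a cheapest network with $r_{ij}$ edge-disjoint paths between every pair $i,j$. Throughout this paper we allow *edge duplication*: any number of copies of an edge may be bought.

Balakrishnan, Magnanti and Mirchandani [1994] view a design as a multi-connected core with attached branches. They strengthen the cutset formulation by splitting each requirement into two parts, and they use the resulting models to analyze heuristics that overlay trees and matchings. Their bounds, like those of Goemans and Bertsimas [1993], grow logarithmically with the requirements. Jain [2001] later obtained a factor of 2 for all requirements by iterative rounding.

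Better factors are known for special patterns of requirements.

- When every pair requires $k$ paths, Hershkowitz, Klein and Zenklusen [2024] obtain $1+O(1/k)$, and Kumar and Swamy [2025] sharpen the constant.
- When all requirements are 0 or 1, Ahmadi et al. [2025] obtain a factor below 2, which Gupta and Traub [2025] improve to 1.994.
- For spanning two-edge-connectivity without duplication, Hommelsheim and Kollenberg [2026] obtain $2-1/(5M+3)$ when the positive edge costs differ by a factor of at most $M$.

These results do not address a mixture of connectivity levels. In such a mixture, the paths of a high requirement may also serve nodes with lower requirements, so the levels cannot be treated separately. We know of no earlier bound better than $2-O(1/n)$ for general pairwise requirements, even when they all lie in $\{0,2,4\}$.

This paper shows that splitting the requirements helps in *rounding* a relaxation, as well as in formulating it. Our main result, Theorem 9, assumes that the requirements are at most $K$ and have a common divisor greater than one. Under these assumptions it gives the ratio $2-\Omega(K^{-3}\Lambda^{-6})$, with $\Lambda$ as defined in Section 3. For unitary problems $\Lambda=O(\log n)$. For unitary problems whose costs are a fixed power $\sigma<1$ of a metric, $\Lambda=O(1)$.

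The proof uses two mechanisms.

- **Splitting.** We round half of every requirement first. If the edges bought have substantial fractional value, they reduce the cost of the second half.
- **Pairing.** If the fractional solution is instead spread thinly, we redirect its edges to artificial hubs. We round the hub edges with almost no loss and then pair many of them back into single edges.

Section 2 develops the first mechanism. It also gives a bound of $16/9$ for half-integral cores with arbitrary requirements. Section 3 shows that one of the two mechanisms always applies. Section 4 analyzes both and proves the main result.

Several ingredients come from earlier work. Rounding solutions with large coordinates has been studied for two-edge-connectivity by Carr and Ravi [1998], and for tree augmentation by Cheriyan, Jordán and Ravi [1999] and Iglesias and Ravi [2022]. The closest precedent for Section 2 is the work of Haddadan, Newman and Ravi [2021], who select a spanning tree and then cover its one-edge cuts with the remaining edges. Section 4.2 modifies the token argument of Nagarajan, Ravi and Singh [2010]. It also uses a splitting-off theorem of Lau and Yung [2013] and the standard device of controlling a graph through its few large eigenvalues.

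**Notation:**

A *terminal* is a node with some positive requirement. We write $T$ for the set of terminals and $n=|T|$. The problem is *unitary* if the pairs with $r_{ij}>0$ form a connected graph on $T$. Requirements of 2 or more are *critical*.

For a node set $S$, let $r(S)$ be the largest requirement of a pair that $S$ separates. For an edge vector $x$, let $x(S)$ be its sum over the edges leaving $S$, and let $c(x)=\sum_e c_ex_e$. A vector $x\ge0$ is *feasible* if $x(S)\ge r(S)$ for all $S$. We write $Z$ for the least cost of a fractional feasible vector and $Z^*$ for the least cost of an integer one.

We use the following results of Jain [2001].

**(J1)** Let $z_0\ge 0$ be an integer vector. Suppose that $w\ge0$ respects given integer (or infinite) upper bounds and that $z_0+w$ is feasible. In polynomial time we can find an integer $z\ge 0$ within the same bounds such that $z_0+z$ is feasible and $c(z)\le2c(w)$.

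**(J2)** Consider the constraints $w(S)\ge r(S)-z_0(S)$ at a solution $w$, restricted to its support. The incidence vectors of the tight cuts are spanned by those of a laminar family of tight sets with linearly independent vectors. Every nonzero extreme point of these constraints, with $w\ge0$, has a coordinate of at least $1/2$.

## 2. Bounding by Splitting

Suppose that a first stage has supplied a fraction $\beta$ of every requirement. The remainder is covered by $(1-\beta)y$ for any feasible $y$. This cover makes no use of the cuts on which the first stage supplied more than was asked. The following inequality does.

**Proposition 1:**

Let $\beta,\lambda\in[0,1]$ and $a=1-(1-\lambda)\beta$. If $y(S)\ge r(S)$, $z(S)\ge\beta r(S)$ and $v(S)\le z(S)$, then
$$z(S)+a\,y(S)-\lambda v(S)\ \ge\ r(S).$$
The vector $v$ may have negative entries.

**Proof:**

The left-hand side is at least $(1-\lambda)z(S)+a\,y(S)\ge\big((1-\lambda)\beta+a\big)r(S)=r(S)$. ♦

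The second stage may therefore use $ay-\lambda v$, provided that this vector is nonnegative.

### 2.1 Cores with branches

We apply Proposition 1 to the relaxation of the secondary-completion model of Balakrishnan, Magnanti and Mirchandani [1994]. The vector $y$ represents the core and $b$ represents the branches.

**Problem [COMPL]:**
$$y(S)\ge r(S)\ \text{ if } r(S)\ge2,\qquad b(S)+\tfrac12y(S)\ge1\ \text{ if } r(S)=1,\qquad y,b\ge0 .$$

Every feasible network gives a solution: let $b$ be its bridges and $y$ its other edges. Let $y^\theta$ denote the restriction of $y$ to the edges with $y_e\ge\theta$.

**Theorem 2:**

Let $\frac12\le\beta\le\alpha\le1$ satisfy $\lceil\beta q\rceil\le\alpha q$ for every critical requirement $q$. Let $0<\theta\le\frac12$ and $\lambda=\theta(1-\beta)/(1-\theta\beta)$. From any solution $(y,b)$ of [COMPL] we can compute, in polynomial time, a feasible network of cost at most
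$$(2+2\alpha-2\beta+2\beta\lambda)\,c(y)-4\alpha\lambda\,c(y^\theta)+2c(b).$$

**Proof:**

Let $a=1-(1-\lambda)\beta$. Then $\lambda=\theta a\le\frac12$.

*Stage 1.* Offer $\lfloor y_e/\theta\rfloor$ copies of each edge $e$ at the discounted price $(1-2\lambda)c_e$, and unlimited further copies at price $c_e$. Consider the requirements $\lceil\beta r_{ij}\rceil$, for which $\alpha y+b$ is feasible. If $y_e\ge\theta$, then
$$\lfloor y_e/\theta\rfloor\ge y_e/(2\theta)\ge\alpha y_e,$$
so the amount $\alpha y_e$ fits on the discounted copies. By (J1) we obtain an integer solution $z$, with discounted part $u$, such that
$$c(z)-2\lambda c(u)\le 2\alpha\,c(y)-4\alpha\lambda\,c(y^\theta)+2c(b).\tag{2.1}$$

*Stage 2.* Let $w=ay-\lambda u$. This vector is nonnegative because $\lambda u\le\lambda y/\theta=ay$. The cuts with $r(S)=1$ are already covered by $z$. By Proposition 1, $z+w$ covers the others. By (J1) we can complete $z$ at a cost of at most $2a\,c(y)-2\lambda c(u)$. Adding this bound to (2.1) proves the theorem. ♦

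**Corollary 3:**

Suppose that every nonzero coordinate of $y$ is at least $\theta$, where $0<\theta\le\frac12$. We can find a feasible network of cost at most $\rho\,c(y)+2c(b)$ in each of the following cases.

(a) For arbitrary requirements, $\rho=\frac73-\frac{5\theta}{3(2-\theta)}$. This is less than 2 when $\theta>\frac13$, and it equals $16/9$ when $\theta=\frac12$.

(b) If all critical requirements are even, $\rho=2-\frac{\theta}{2-\theta}$. This equals $5/3$ when $\theta=\frac12$.

(c) If the critical requirements have a common divisor $d\ge2$, then $\rho=2-\frac49\theta$.

**Proof:**

For (a), take $\beta=\frac12$ and $\alpha=\frac23$. For (b) and (c), take $\alpha=\beta=\lceil d/2\rceil/d\in[\frac12,\frac23]$, with $d=2$ in (b). The coefficient of $c(y)$ is then $2-2\beta\lambda$, and $\beta\lambda\ge\theta\beta(1-\beta)\ge\frac29\theta$. ♦

In particular, when no requirement equals 1, every half-integral solution of the cutset relaxation can be rounded within $16/9$. This holds for any number of levels and for nonunitary problems.

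**Worst-case examples:**

(i) The coefficient 2 of $c(b)$ cannot be reduced. On a unit-cost cycle with all requirements 1, the solution $b=\frac12$ costs $n/2$, while $Z^*=n-1$.

(ii) Duplication is necessary. Take a zero-cost cycle, place a unit-cost edge parallel to each of its edges, and require three paths between all pairs. Without duplication, a half-integral solution costs $n/2$, while every network costs at least $n-1$.

### 2.2 Light graphs

Small coordinates carry little cost when the candidate graph is itself inexpensive. In that case Theorem 2 needs no assumption on the fractional solution.

**Corollary 4:**

Suppose that all critical requirements are even and that $\sum_{e\in E}c_e\le WZ^*$ for a given $W\ge1$. We can find, in polynomial time, a network of cost at most $\big(2-\frac1{4\cdot10^6W}\big)Z^*$. Unit requirements and nonunitary problems are allowed.

**Proof:**

Let $A$ be the cost of the non-bridge edges of an optimal network. Put $\theta=1/(2000W)$ and $\lambda=\theta/(2-\theta)$. Minimize $(2-\lambda)c(y)+2c(b)$ over [COMPL], and apply Theorem 2 with $\alpha=\beta=\frac12$. Since $c(y^\theta)\ge c(y)-\theta WZ^*$, the resulting network costs at most $2Z^*-\lambda(A-0.001Z^*)$. This suffices if $A\ge0.002Z^*$.

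Otherwise, meet the critical requirements by (J1), at a cost of at most $2A$. Meet the unit requirements with the 1.994-approximation for Steiner forest of Gupta and Traub [2025]. The total is at most $1.998Z^*$. We return the cheaper of the two networks. ♦

## 3. Modeling Fractional Solutions by Scale

In general an optimal fractional solution may have very small coordinates, so we must group its edges. In Sections 3 and 4, all nonzero requirements lie between 2 and $K$, and $Z>0$.

Because duplication is allowed, we may replace $c$ by shortest-path distances and identify terminals at distance zero. By the parsimonious property of Goemans and Bertsimas [1993], the relaxation then has an optimal solution $x$ that uses only edges between terminals. Fix such an $x$.

### 3.1 Net weight

For each integer $j$, let $n_j$ be the largest number of terminals at pairwise distances of at least $2^j$. The *net weight* of the instance is
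$$\Lambda=\max\Big\{1,\ \frac1Z\sum_{j\in\mathbb Z}2^j(n_j-1)\Big\}.$$

**Proposition 5:**

For unitary problems, $\Lambda=O(\log n)$. If, in addition, the terminal distances are $c_{ij}=D_{ij}^{\,\sigma}$ for a metric $D$ and some $0<\sigma<1$, then $\Lambda$ is bounded by a function of $\sigma$ alone.

**Proof:**

Let $F$ be a minimum spanning tree on $T$. Every cut separating terminals has $x(S)\ge2$. Placing $x/2$ on both orientations of each edge therefore gives a fractional arborescence, and so $c(F)\le Z$.

Doubling $F$ shows that $2^j(n_j-1)\le2c(F)$ for every $j$. The terms with $2^j>c(F)$ vanish. Those with $2^j\le c(F)/n$ sum to at most $2c(F)$. Only $O(\log n)$ terms remain, which proves the first statement.

For the second, delete the edges of $F$ with $c_e\ge2^j$. A remaining component of $D$-length $L$ contains at most $1+2L/2^{j/\sigma}$ terminals at pairwise $c$-distances of at least $2^j$. Hence
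$$n_j-1\le|\{e\in F:c_e\ge2^j\}|+2\sum_{e\in F:\ c_e<2^j}(c_e/2^j)^{1/\sigma}.$$
Multiply by $2^j$ and sum over $j$. Each edge $e$ contributes at most $2c_e+2c_e/(1-2^{1-1/\sigma})$. ♦

### 3.2 Bundles and clusters

Let $\varepsilon=0.001$. For each integer power $\ell$ of $1+\varepsilon$, an edge has *class* $\ell$ if $\ell/(1+\varepsilon)<c_e\le\ell$.

For each class that occurs in $x$, choose a maximal set $N_\ell$ of terminals at pairwise distances of at least $\varepsilon\ell$. Call its members *centers*. Assign every terminal to a nearest center. The terminals assigned to one center form a *cell*.

The ends of a class-$\ell$ edge lie in different cells. Their centers are at distance at most
$$p_\ell=(1+2\varepsilon)\ell .$$
A *bundle* $B$ consists of all class-$\ell$ edges between two given cells. Its *mass* is $x_B=\sum_{e\in B}x_e$.

Put $\Lambda'=\max\{1,\sum_\ell\ell|N_\ell|/Z\}$. With $j=\lfloor\log_2\varepsilon\ell\rfloor$, we have $2\le|N_\ell|\le n_j\le2(n_j-1)$. Each $j$ arises from $O(1)$ classes, so $\Lambda'=O(\Lambda)$. Define
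$$\mu=\frac1{8\Lambda'},\qquad\theta=\frac{\kappa\mu^6}{K^2},$$
where $\kappa>0$ is a sufficiently small absolute constant.

A bundle is *heavy* if its mass is at least $\theta$, and *light* otherwise. A *cluster* is a connected graph $\Gamma$ with the following properties:

- its vertices are cells of one class;
- its edges are light bundles of that class;
- the bundles of $\Gamma$ at each of its vertices have total mass at least $\mu$.

Let $x^\Gamma$ denote the restriction of $x$ to the bundles of $\Gamma$.

**Proposition 6:**

Either the heavy bundles carry at least $\frac34Z$ of the cost of $x$, or we can find clusters that share no bundle and satisfy $\sum_\Gamma c(x^\Gamma)\ge\frac18Z$.

**Proof:**

Suppose that the light bundles carry more than $\frac14Z$. In each class, form the graph of light bundles. Repeatedly delete a cell whose remaining bundles have total mass below $\mu$. The cost removed is at most $\mu\sum_\ell\ell|N_\ell|\le\frac18Z$. The components that remain are the required clusters. ♦

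## 4. Worst-case Analysis of the Two Heuristics

### 4.1 The Splitting heuristic

Moving all edges of a bundle to its centers would cost a fraction of about $\varepsilon$, far more than splitting gains. We therefore leave the edges in place and move only the small correction term of Proposition 1.

**Proposition 7:**

Suppose that the requirements have a common divisor $d\ge2$ and that the heavy bundles carry at least $\frac34Z$. We can find, in polynomial time, a feasible network of cost at most $\big(2-\frac{\theta}{70K}\big)Z$.

**Proof:**

Put
$$\beta=\lceil d/2\rceil/d,\qquad\lambda=\frac{\theta}{30K},\qquad\gamma=1.988\lambda,\qquad a=1-(1-\lambda)\beta .$$
Then $\beta\ge\frac12$ and $a\ge\frac13$.

*Stage 1.* Multiply the price of each edge in a heavy bundle by $1-\gamma$. Apply (J1) to the integer requirements $\beta r_{ij}$, for which $\beta x$ is feasible. We obtain an integer solution $z$, with part $u$ in the heavy bundles, such that
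$$c(z)-\gamma c(u)\le2\beta\big(1-\tfrac34\gamma\big)Z.\tag{4.1}$$

Suppose that $u$ has $t>10K$ edges in one bundle of class $\ell$. Remove them from $u$ and from $z$. In their place, add to $z$ an edge from each of their ends to its center, together with $K$ copies of the edge between the two centers.

A cut that separates the two centers now has at least $K$ edges. No other cut has lost capacity. The new edges cost at most $Kp_\ell+2\varepsilon\ell t\le0.11\,\ell t$, which is less than the discounted price of the old ones. So (4.1) still holds, and we may assume that $u$ has at most $10K$ edges in each bundle.

*Stage 2.* We build a signed vector $v$. Consider each copy of an edge $ij$ in $u$, and let $B$ be its bundle. For each $i'j'\in B$, with $i'$ in the cell of $i$, add $x_{i'j'}/x_B$ to the coordinate $i'j'$. Subtract the same amount from each of the coordinates $ii'$ and $jj'$, ignoring loops.

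A cut crossed by $i'j'$ is also crossed by $ij$, $ii'$ or $jj'$. Hence $v(S)\le u(S)\le z(S)$ for all $S$. The pairs $ii'$ and $jj'$ have length at most $2\varepsilon\ell$, so
$$c(v)\ge\Big(\frac1{1+\varepsilon}-4\varepsilon(1+\varepsilon)\Big)c(u)\ge0.994\,c(u).$$

For each edge $e$ we have $\lambda v_e\le10K\lambda\,x_e/\theta=x_e/3$. Thus $w=ax-\lambda v$ is nonnegative, and $z+w$ is feasible by Proposition 1. By (J1) we can complete $z$ at a cost of at most $2aZ-\gamma c(u)$. Together with (4.1), the total cost is at most
$$(2+2\beta\lambda-1.5\beta\gamma)Z\le(2-0.49\lambda)Z\le\Big(2-\frac{\theta}{70K}\Big)Z.\qquad ♦$$

### 4.2 The Hub Pairing heuristic

The second case does not need a common divisor.

**Proposition 8:**

Suppose that all nonzero requirements lie between 2 and $K$. Given clusters that share no bundle and satisfy $\sum_\Gamma c(x^\Gamma)\ge\frac18Z$, we can find, in polynomial time, a feasible network of cost at most $1.95Z$.

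The proof occupies the rest of this subsection. We suppress the dependence on $\Gamma$ in the following notation.

- The cluster has class $\ell$, and $p=p_\ell$.
- It has $\nu$ cells, which we identify with their centers.
- The mass of its bundle between cells $i$ and $j$ is $X_{ij}$, which is zero if there is no such bundle.
- We write $d_i=\sum_jX_{ij}$ and $m=\frac12\sum_id_i$.

Since $d_i\ge\mu$ and $X_{ij}<\theta$, every cell has at least $\Delta=\mu/\theta$ neighbors. Hence
$$\nu\le\frac{2m}{\mu},\qquad m\ge\frac{\mu\Delta}2\ge\frac{K^2}{2\kappa}.\tag{4.2}$$

#### 4.2.1 Introducing hubs

For each cluster, create a new node $h$, its *hub*, with no requirements. Join it to every center of the cluster by a *spoke* of cost $p$.

Reroute each edge of $x^\Gamma$ along four edges: from one end to its center, then to $h$, then to the other center, and then to the other end. The resulting vector is feasible on the enlarged node set, and the spoke at $i$ has value $d_i$. Call the edges that are not spokes *ordinary*. The new ordinary edges cost at most $2\varepsilon\ell m$.

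A hub can be realized cheaply. A graph with $\nu$ vertices and minimum degree at least $\Delta$ has a dominating set of size at most
$$\nu\,\frac{1+\ln(\Delta+1)}{\Delta+1}\le\frac{3\nu}{\sqrt\Delta},$$
and the greedy algorithm finds one (see Alon and Spencer [2016]). Since $\Gamma$ is connected, the dominating centers can be joined by a tree in which each edge spans at most three bundles. By (4.2), $K$ copies of this tree cost at most
$$\frac{9Kp\nu}{\sqrt\Delta}\le18\sqrt\kappa\,mp\le0.01\,mp.\tag{4.3}$$

Now take any feasible integer network on the enlarged node set. Buy these trees. Replace each spoke by an edge from its center to an adjacent dominating center, at a cost of at most $p$. If the center is itself dominating, delete the spoke.

The result is feasible on $T$. Indeed, a cut that separates the dominating centers of some cluster has at least $K$ edges. For any other cut, place each hub on the side of its dominating centers. The cut then has exactly the capacity that it had in the enlarged network.

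#### 4.2.2 Balance equations

We want the rounded spokes to be spread evenly over each cluster. For real functions on the cells, define
$$\langle f,g\rangle=\sum_id_if_ig_i,\qquad(Pf)_i=\sum_jX_{ij}f_j/d_i .$$
The operator $P$ is self-adjoint for this inner product. The sum of its squared eigenvalues is
$$\sum_{i,j}\frac{X_{ij}^2}{d_id_j}\le\frac{2\theta m}{\mu^2}.$$

Put $\eta=\mu^2/300$. Let $f^1,\dots,f^k$ be an eigenbasis for the eigenvalues of absolute value greater than $\eta$, chosen to include the constant function. Then $k\le2\theta m/(\mu\eta)^2=1.8\cdot10^5\,\kappa m/K^2$.

Call a vector $t\ge0$ on the cells *balanced* if $|t_i-d_i|\le1$ for all $i$ and
$$\sum_i(t_i-d_i)f^g_i=0\qquad\text{for }g=1,\dots,k.\tag{4.4}$$

Suppose that $t$ is balanced. Define $\varphi_i=t_i/d_i$, $\psi=\varphi-1$, and
$$Y_{ij}=X_{ij}\varphi_i\varphi_j .$$
Then $\sum_it_i=2m$ and $\varphi_i\le2/\mu$. Also $\|\psi\|^2\le\nu/\mu\le2m/\mu^2$ and $\|\varphi\|^2=2m+\|\psi\|^2\le4m/\mu^2$. By (4.4), $\|P\psi\|\le\eta\|\psi\|$.

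Since $\sum_jY_{ij}=t_i\big(1+(P\psi)_i\big)$, the Cauchy–Schwarz inequality gives
$$\sum_i\Big|\sum_jY_{ij}-t_i\Big|\le\eta\|\varphi\|\|\psi\|<0.0095\,m,\qquad Y_{ij}\le\frac{4\theta}{\mu^2}.\tag{4.5}$$

In computation we use rational approximations of the nonconstant eigenvectors. With polynomially many bits, the first bound in (4.5) holds with $0.01m$, which is all that we use.

#### 4.2.3 Rounding

Let $\tau=0.99$, and give each hub the threshold
$$M=100(k+2K+2)+K .$$
By (4.2) and the bound on $k$, we have $M\le0.01m$ when $\kappa$ is small enough.

Buy $\lfloor d_i\rfloor$ copies of the spoke at $i$. Give the spoke a remaining variable $s_i\in[0,1]$, and write $t_i=\lfloor d_i\rfloor+s_i$. Initially every hub is *active*.

The current linear program consists of the residual cut constraints and the equations (4.4) for each active hub. Its objective charges $2c_e$ per unit of an ordinary edge and $p/\tau$ per unit of $s_i$. The rerouted vector $x$ gives a feasible starting point.

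While some requirement is unmet, compute an optimal extreme point and apply one of the following rules.

1. Delete a variable of value zero.
2. If an ordinary edge has value at least $\frac12$, round it up, buy it, and delete its variable.
3. If some $s_i\ge\tau$, buy one copy of that spoke and delete its variable.
4. If the remaining spoke variables of an active hub sum to at most $M$, *release* the hub. Drop its equations and treat these spokes as ordinary edges from then on.

When a spoke variable is deleted or released, we freeze $t_i$ at its current value and use that value in (4.4). When the process stops, we freeze all remaining $t_i$ in the same way.

Each rule keeps the current point feasible. The sum of the money spent and the current objective value increases only at a release, and then by at most $Mp$.

*Some rule always applies.* Suppose not. Then all variables are positive, ordinary variables are below $\frac12$, and spoke variables are below $\tau$. By (J2), at least one hub is active. Let $w$ be the extreme point and $Q$ its number of variables. Let $\mathcal L$ be the laminar family given by (J2). Since $w$ is extreme,
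$$Q\le|\mathcal L|+\sum_{h\text{ active}}k.\tag{4.6}$$

For $S\in\mathcal L$, subtract the cut vectors of the children of $S$ from the cut vector of $S$. The result is nonzero, by independence, and its entries lie in $\{1,0,-1,-2\}$. An edge $e$ with entry $1$, $-1$ or $-2$ gives $S$ the amount $w_e$, $1-w_e$ or $1-2w_e$, respectively. The total received by $S$ is an integer, because tight cuts have integer values.

An edge gives a positive-entry amount only to the smallest set containing one of its ends. It has a negative entry only at the smallest set containing both ends. An ordinary edge therefore gives nonnegative amounts that total at most 1.

For an active hub $h$, let $S_h$ be the smallest member of $\mathcal L$ that contains $h$, if there is one. The spokes of $h$ that leave $S_h$ have total value at most $K$. So at most $2K$ of them have value $\frac12$ or more. *Mark* $S_h$. For each of these large spokes, also mark the smallest set containing both of its ends, if there is one. At most $2K+1$ sets are marked for each active hub.

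A negative amount can come only from one of these large spokes, and it goes to a marked set. Every unmarked set thus receives a positive integer, and so at least 1.

We now bound what the spokes of $h$ give to unmarked sets.

- A spoke that leaves $S_h$ gives them at most 1 in total.
- Any other spoke gives them at most its own value, which is below $\tau$. The only other set that it can reach is the marked set $S_h$.

There are more than $M-K$ spokes of the second kind, since rule 4 does not apply. Consequently
$$|\mathcal L|\le Q-\sum_{h\text{ active}}\big[(1-\tau)(M-K)-(2K+1)\big]=Q-\sum_{h\text{ active}}(k+1).$$
This contradicts (4.6).

The process therefore ends after polynomially many steps with a feasible integer network. The frozen vector $t$ of each cluster is balanced. Let $\hat t_i$ be the number of spokes bought at $i$. We have $\hat t_i\ge t_i$ unless the spoke was released, and so
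$$\sum_i(t_i-\hat t_i)^+\le M.\tag{4.7}$$

#### 4.2.4 Pairing

To *split off* two spokes $hi$ and $hj$ is to replace them by the edge $ij$. The pair is *admissible* if this operation preserves all requirements. We use the following theorem of Lau and Yung [2013].

> Suppose that all requirements are met, that the largest is $K\ge2$, and that $h$ is a non-terminal incident to no bridge. Then, for each edge $hi$, at most $2K-2$ neighbors $j$ of $h$ give a non-admissible pair $hi,hj$.

Process the hubs one at a time. At each hub, apply the following operations for as long as possible.

- Delete a spoke that is a bridge. This is safe because no requirement equals 1.
- Split off an admissible pair of spokes whose cells are adjacent in $\Gamma$. The new edge costs at most $p$.

If these operations remove $R$ spokes, they save at least $Rp/2$.

Let $U$ be the set of cells that still have a spoke. By the theorem above, each cell of $U$ has at most $2K$ neighbors of $\Gamma$ in $U$. We bound the sum of $Y_{ij}$ over unordered pairs in three ways.

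- By (4.5), the sum over all pairs is at least $0.995m$.
- By (4.2) and (4.5), the sum over pairs inside $U$ is at most $\nu K\cdot4\theta/\mu^2\le0.01m$.
- By (4.5) and (4.7), the sum over the other pairs is at most $\sum_{i\notin U}t_i+0.01m\le R+M+0.01m$.

It follows that $R\ge0.96m$.

#### 4.2.5 Total cost

Edges of $x$ outside the clusters are charged twice their fractional cost. A cluster is charged for its new ordinary edges, its spokes, its release and its hub tree, less the savings from pairing. This comes to at most
$$4\varepsilon\ell m+\frac{2mp}{\tau}+0.01mp+0.01mp-0.48mp\le1.57\,\ell m\le1.58\,c(x^\Gamma).$$
The whole network therefore costs at most
$$2Z-0.42\sum_\Gamma c(x^\Gamma)\le1.95Z .$$
This proves Proposition 8. ♦

### 4.3 The overall bound

**Theorem 9:**

There is an absolute constant $C$ with the following property. Consider an SND problem with edge duplication whose pairwise requirements are at most $K$ and have a common divisor greater than one. In polynomial time we can find a feasible network of cost at most
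$$\Big(2-\frac1{CK^3\Lambda^6}\Big)Z .$$

**Proof:**

By Proposition 6, either Proposition 7 or Proposition 8 applies. The first gives the stated bound because $\theta=\Omega(K^{-2}\Lambda^{-6})$. The second gives $1.95Z$. ♦

**Corollary 10:**

For unitary problems that satisfy the assumptions of Theorem 9, the approximation ratio and the integrality gap of the cutset relaxation are at most

(a) $2-1/O(K^3\log^6n)$ for arbitrary nonnegative costs, and

(b) $2-c_\sigma/K^3$, for a constant $c_\sigma>0$, when the terminal distances are the $\sigma$-th power of a metric and $0<\sigma<1$.

**Proof:**

Combine Theorem 9 with Proposition 5. ♦

**Observations:**

(i) The requirements need not be induced by node types, and the levels need not divide one another. For example, the corollary covers every unitary matrix with entries in $\{0,2,4,6\}$ or in $\{0,3,6,9\}$.

(ii) Part (b) places no restriction on the dimension of the metric or on the ratio between the largest and smallest costs.

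(iii) Only Proposition 7 uses the common divisor. Consider any instance whose nonzero requirements lie between 2 and $K$. If its integrality gap exceeds 1.95, then heavy bundles carry at least three quarters of the cost of every optimal fractional solution on the terminals.

## 5. Conclusions

We have used two properties of a fractional solution to round it at less than twice its cost. If its mass is concentrated, edges bought for one part of the requirements make the other part cheaper. If its mass is spread out, hub edges can be rounded almost exactly and then paired. For unitary problems with bounded requirements that share a divisor, these two mechanisms improve on the factor of 2 for all costs. The improvement is a constant when costs are a concave power of distance.

These results fall short of an absolute constant below 2 in three respects.

1. The gain in Theorem 9 decreases with $K$ and $\Lambda$. The dependence on $\Lambda$ comes from edges that have little mass at each scale but occur at many scales, as chords along a long path can.
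2. For requirements with no common divisor, such as a mixture of 2 and 3, we round concentrated solutions below 2 only under a lower bound on their coordinates, as in Corollary 3(a).
3. Unit requirements are covered by Section 2 but not by Theorem 9, because a spoke that serves a branch can be neither deleted nor safely paired.
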